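# The Information-Theoretic Functional Lifetime of Regular Planar Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— The functional lifetime of a sensor network counts how often the sensors can deliver their data to a collector before a battery is exhausted. Giridhar and Kumar analyzed it when data can only be routed. This paper allows every coding and cooperation strategy. The setting is a regular planar network of $n$ sensors with independent data, comparable loads and comparable batteries. The channel is Gaussian, with known gains and path loss exponent $2\le\alpha<4$, and each slot spent listening has a fixed positive energy cost. Delay is not constrained.**

**For every choice of channel phases, the lifetime is shown to be of order $n^{-\alpha/4}$, to within a factor $\sqrt{\ln n}$. Routing yields only $O(\ln n/n)$. For the phase-free channel, the lifetime is determined to within a factor $1+o(1)$.**

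**Finally, for the phase-free channel, the asymptotic tradeoff between lifetime and throughput is found exactly: requiring a fixed throughput of $\rho$ nats per slot multiplies the lifetime by $(\rho/2)/\sinh(\rho/2)$.**

## I. Introduction

Suppose that sensor $i$, at distance $d_i$ from a collector, has a battery $E_i$ and must report $b_i$ units of data in each round. The *functional lifetime* is the largest number of rounds that the batteries can support. If information is treated as a fluid, the lifetime is the value of a linear program [1], [2]. Giridhar and Kumar [1] analyzed this program for regular networks and found nearest neighbor routing to be nearly optimal. The bottleneck is the last hop. Sensor $i$ pays at least $d_i^{\alpha}$ for each unit that it hands to the collector, so routing cannot exceed

$$\frac{\sum_i E_i d_i^{-\alpha}}{\sum_i b_i}. \tag{1}$$

In a regular planar network this is $O(1/n)$ for $\alpha>2$ and $O(\ln n/n)$ for $\alpha=2$.

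Radio signals, however, do not behave as a fluid. Sensors that know the same message can make their amplitudes add at the collector [3], but they must first spend energy to share that message. Specific protocols of this kind are studied in [4]–[6]. The closest work is that of Barton and Zheng [6], on a grid with a related fading model and $2<\alpha<4$. Optimizing the parameters in their equation (7) gives a lifetime gain of $n^{(4-\alpha)/(14-\alpha)}$ over routing. We know of no earlier matching upper and lower bounds on lifetime over all strategies. Three questions thus remain, the last of which is part of an open problem posed in [1]:

- How long can a network live, if no restriction is placed on how it operates?
- What does an optimal strategy look like?
- How much lifetime must be given up for throughput?

We answer them for regular planar networks with known channel gains. Let $f_R$ be the cost of listening for one slot, and let $L^*(\rho)$ be the optimal lifetime at a fixed throughput $\rho\ge0$. The contributions are the following.

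1) We bound the information that a collector can receive in any Gaussian network, allowing interaction among the sensors and free feedback.

2) For $2\le\alpha<4$, $f_R>0$ and the phase-free channel, which has positive real gains as in Xie and Kumar [7], we prove that

$$L^*(\rho)=(1+o(1))\,\frac{\rho/2}{\sinh(\rho/2)}\,\sqrt{\frac{\alpha(4-\alpha)\ln n}{32f_R}}\;\frac{\sum_iE_id_i^{-\alpha/2}}{\sum_ib_i}. \tag{2}$$

3) For the same $\alpha$ and $f_R$ and arbitrary phases, the right side of (2) remains an upper bound, and $\Omega(n^{-\alpha/4})$ is achievable. The gain over routing is therefore $n^{(4-\alpha)/4}$, up to logarithmic factors.

4) The hypotheses matter. For $2<\alpha<4$, static random phases remove the factor $\sqrt{\ln n}$, while free reception changes the exponent of the phase-free $L^*(0)$. For $\alpha>4$, routing attains $L^*(0)$ to within a constant.

Several ingredients have precedents. Square root laws for the energy efficiency of relaying appear in [8], [9]. Niesen and Diggavi [9] limit coherent gain by placing some of the relays on the destination's side of a cut, which is also the starting point of our upper bound. Our last hop uses the correlated codes of Saeedi Bidokhti, Kramer and Shamai [10] (see also [11]). They showed these codes to be optimal, in a range of parameters, for relays fed by bit pipes. In the two-hop models of [9]–[11], the link that feeds each relay is given. Here the sensors must feed one another from their own batteries, and the best way of doing so is part of the problem. Cluster-to-cluster transmission is borrowed from [12], and spreading a message by beamforming from [13], [14].

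Section II gives the model, and Section III the general upper bound. Section IV treats regular planar networks. Section V examines other scaling regimes, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Model, Assumptions and Definition of Lifetime

The collector is node $0$, and the sensors form the set $[n]=\{1,\dots,n\}$. Nodes $i$ and $j$ are at distance $d_{ij}$. The gain $h_{ij}(t)$ has modulus $d_{ij}^{-\alpha/2}$, and $h_{ii}=0$. The phases are arbitrary, may vary with time, and are known to all nodes in advance. The channel is *phase-free* if $h_{ij}(t)=d_{ij}^{-\alpha/2}$. Write $d_i=d_{0i}$ and $g_i=d_i^{-\alpha/2}$.

In each slot $t=1,\dots,\tau$, sensor $i$ transmits $X_i(t)\in\mathbb C$ and chooses whether to listen, $\ell_i(t)\in\{0,1\}$. The collector always listens. Node $i$ observes

$$Y_i(t)=\ell_i(t)\sum_{j=1}^nh_{ij}(t)X_j(t)+Z_i(t),$$

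where the noises are independent $\mathcal{CN}(0,1)$.

The sensors hold independent uniform messages $W=(W_1,\dots,W_n)$. The pair $(X_i(t),\ell_i(t))$ may be any function of $W_i$, the past of $Y_i$, the past of $Y_0$, and common randomness $\Omega$ independent of the messages and noises. This free feedback subsumes any transmission by the collector. Our schemes do not use it.

Sensor $i$ consumes energy $P_i+f_RN_i$, where

$$P_i=\sum_t\mathbb E|X_i(t)|^2,\qquad N_i=\sum_t\mathbb E\,\ell_i(t).$$

Reception is charged per slot, rather than per bit as in [1], because a general strategy need not decode any bits. Information is measured in nats.

A lifetime $L$ is *feasible at throughput* $\rho\ge0$ if, as $\theta\to\infty$, there are codes such that $W_i$ has at least $\theta Lb_i$ nats,

$$P_i+f_RN_i\le\theta E_i\ \text{ for all } i,\qquad \rho\tau\le\theta L\sum_ib_i,$$

and the collector decodes $W$ with error probability tending to zero. Let $L^*(\rho)$ be the supremum of the feasible lifetimes. The case $\rho=0$ places no limit on time, as in [1].

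**Assumption (regularity):** For a fixed $\kappa\geq 1$:

- The sensors lie in a disk of radius $R$ centered at the collector.
- Any two nodes are at least distance $1$ apart.
- Every point of the disk is within distance $\kappa$ of a sensor.
- All $E_i$ and $b_i$ lie in $[1/\kappa,\kappa]$.

In suitable units, the geometric conditions cover the grid points of a disk and the ring network of [1]. Regularity is assumed everywhere except in Section III. Asymptotic notation refers to $n\to\infty$ with $\alpha,\kappa,f_R,\rho$ fixed, uniformly over networks and phases.

A ball of radius $r\in[2\kappa,2R]$ centered in the disk contains $\Theta(r^2)$ sensors, and $n=\Theta(R^2)$. For $2\le\alpha<4$, put

$$k=n^{\alpha/4}=\Theta(R^{\alpha/2}),\qquad \lambda=\ln n,\qquad \Lambda=\Big(2-\frac\alpha2\Big)\ln k,$$

$$G=\sum_ig_iE_i=\Theta(n/k),\qquad \phi(\rho)=\frac{\rho/2}{\sinh(\rho/2)},\quad\phi(0)=1.$$

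For $f_R>0$, the main term of (2) is

$$\bar L(\rho)=\phi(\rho)\sqrt{\frac{\Lambda}{4f_R}}\;\frac{G}{\sum_ib_i}.$$

## III. An Upper Bound for Arbitrary Networks

Fix a code with finite energies. For $T\subseteq[n]$, let $\mathcal F_T(t)$ be generated by $\Omega$, $W_T$, and the values of $Y_0$ and $Y_T$ before slot $t$. It determines $X_i(t)$ and $\ell_i(t)$ for $i\in T$. With $\mathsf h$ denoting differential entropy and $z=\ln(\pi e)$, define

$$\begin{aligned}
B(T)&=\sum_t\big[\mathsf h(Y_0(t)\mid\mathcal F_T(t))-z\big],\\
\mathrm{In}(T)&=\sum_t\big[\mathsf h(Y_T(t)\mid\mathcal F_T(t))-|T|z\big],\\
D(T)&=\sum_t\big[\mathsf h(Y_0(t),Y_T(t)\mid\mathcal F_T(t))-(|T|+1)z\big],
\end{aligned}$$

and $\mathrm{Out}(i)=D([n]\setminus\{i\})$. These quantities are finite and nonnegative. $\mathrm{In}(T)$ measures the information entering $T$, and $\mathrm{Out}(i)$ the information leaving $i$. We write $T+i$ for $T\cup\{i\}$.

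*Theorem 1:* Let $w_1,\dots,w_n>0$, and let $T$ contain each sensor $i$ independently with probability $1-e^{-w_i}$. Set

$$J=\mathbb E\Big[\mathrm{In}(T)+\sum_{i\in T}\mathrm{Out}(i)\Big],\qquad A=\sum_i\frac{g_i^2P_i}{w_i}.$$

Then, for every network and every code,

$$I(W;Y_0\mid\Omega)\le J+2\tau\,\operatorname{arcsinh}\frac{\sqrt{JA}}{2\tau}\le J+\sqrt{JA}. \tag{3}$$

**Proof.** We have $I(W;Y_0\mid\Omega)\le B(\emptyset)$. The idea is to reveal sensors to the collector one at a time. If they combine coherently, $B$ must fall quickly. Yet $B$ cannot fall by more than the information that the revealed sensors exchange.

We begin with the second fact. By the chain rule,

$$D(T)=\mathsf h(Y_0,Y_T\mid W_T,\Omega)-\tau(|T|+1)z.$$

Since the messages are independent, for $i\notin T$ we get

$$D(T+i)-D(T)=\mathsf h(Y_i\mid Y_0,Y_T,W_T,W_i,\Omega)-I(W_i;Y_0,Y_T,W_T\mid\Omega)-\tau z.$$

The right side is nonincreasing in $T$. Also $D([n])=0$, because $\mathcal F_{[n]}(t)$ determines all inputs and listening decisions. Hence $D(T+i)-D(T)\ge-\mathrm{Out}(i)$. Since $D(\emptyset)=B(\emptyset)$ and $D(T)\le B(T)+\mathrm{In}(T)$,

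$$B(\emptyset)-B(T)\le\mathrm{In}(T)+\sum_{i\in T}\mathrm{Out}(i). \tag{4}$$

Now let $S(t)=\sum_ih_{0i}(t)X_i(t)$ and $V_\gamma(t)=\sqrt\gamma S(t)+Z'$, where $Z'$ is fresh $\mathcal{CN}(0,1)$ noise. Define

$$e_T(t)=S(t)-\mathbb E[S(t)\mid\mathcal F_T(t),V_\gamma(t)],\qquad m_T(\gamma)=\frac1\tau\sum_t\mathbb E|e_T(t)|^2.$$

In a complex Gaussian channel with a finite-power input, the derivative of mutual information with respect to the signal-to-noise ratio (SNR) is the minimum mean square error [15]. Applying this conditionally on $\mathcal F_T(t)$ gives

$$B(T)=\tau\int_0^1m_T(\gamma)\,d\gamma.$$

An observation at SNR $\gamma+\delta$ is equivalent to two observations, with independent noises, at SNRs $\gamma$ and $\delta$. Estimating $e_T(t)$ linearly from the second reduces a mean square error $x$ to $x/(1+\delta x)$. This function is concave, so

$$m_T(\gamma+\delta)\le \frac{m_T(\gamma)}{1+\delta m_T(\gamma)}.$$

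Let $\Psi(x)=2\tau\sinh(x/(2\tau))$. Lemma 3 in the Appendix now gives

$$\Psi(B(T))^2\le\tau^2\int_0^1m_T(\gamma)^2\,d\gamma. \tag{5}$$

The input $X_i(t)$ is $\mathcal F_{T+i}(t)$-measurable, and thus orthogonal to $e_{T+i}(t)$. Omitting $t$,

$$\mathbb E|e_T|^2=\mathbb E[S\,\overline{e_T}]=\sum_ih_{0i}\,\mathbb E\big[X_i\,\overline{(e_T-e_{T+i})}\big].$$

Moreover, $\mathbb E|e_T-e_{T+i}|^2=\mathbb E|e_T|^2-\mathbb E|e_{T+i}|^2$. Summing over $t$ and applying the Cauchy–Schwarz inequality twice,

$$\tau^2m_T^2\le\Big(\sum_ig_i\sqrt{P_i\,\tau(m_T-m_{T+i})}\Big)^2\le A\sum_iw_i\,\tau(m_T-m_{T+i}).$$

Integrating over $\gamma$ and using (5),

$$\Psi(B(T))^2\le A\sum_iw_i\big(B(T)-B(T+i)\big). \tag{6}$$

Finally, let sensor $i$ be revealed at an independent exponential time of rate $w_i$. Let $T_u$ be the set revealed by time $u$, and put $\beta(u)=\mathbb EB(T_u)$. The function $\beta$ is nonincreasing. By (6) and the convexity of $\Psi^2$,

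$$-A\beta'(u)\ge\Psi(\beta(u))^2\ge\Psi(\beta(1))^2,\qquad0\le u\le1.$$

By (4), $\beta(0)-\beta(1)\le J$. Therefore $\Psi(\beta(1))^2\le AJ$, and $B(\emptyset)=\beta(0)\le J+\Psi^{-1}(\sqrt{JA})$. □

To use Theorem 1, we must bound $J$ in terms of energy. Let $H(t)$ be the matrix of gains between sensors.

*Lemma 1:* For every code,

$$\mathrm{Out}(i)\le P_i\sum_{j\ne i}d_{ij}^{-\alpha},\qquad \mathrm{In}(T)\le\sum_{i\in T}\sum_t\mathbb E|(H(t)X(t))_i|^2, \tag{7}$$

where the first sum includes the collector. In addition,

$$\mathrm{Out}(i)\le g_i^2P_i+\Big(P_i\sum_{j\in[n]\setminus\{i\}}N_jd_{ij}^{-\alpha}\Big)^{1/2}. \tag{8}$$

For $r>0$, define

$$\nu=\max_i\sum_{j:\,0<d_{ij}\le r}d_{ij}^{-\alpha/2},\qquad\omega=\max_i\sum_{j:\,d_{ij}>r}d_{ij}^{-\alpha},$$

with $i,j$ ranging over sensors. Then for all $a,\sigma>0$,

$$\mathrm{In}(T)\le\sum_{i\in T}\Big[N_i\ln(1+a+\sigma\omega)+\frac{\nu^2}{a}\max_jP_j\Big]+\frac1\sigma\sum_jP_j. \tag{9}$$

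**Proof.** Condition on $\mathcal F_{[n]\setminus\{i\}}(t)$. The only unknown input is $X_i(t)$. The other nodes see it through a known vector of squared norm $g_i^2+u(t)$, where $u(t)=\sum_{j\in[n]\setminus\{i\}}\ell_j(t)d_{ij}^{-\alpha}$. If $p(t)$ is the conditional second moment of $X_i(t)$, the Gaussian entropy bound gives

$$\mathrm{Out}(i)\le\sum_t\mathbb E\ln\big(1+g_i^2p(t)+u(t)p(t)\big).$$

The first part of (7) follows from $\ln(1+x)\le x$. Inequality (8) follows from $\ln(1+x+y)\le x+\sqrt y$ and Cauchy–Schwarz. The second part of (7) is the Gaussian entropy bound applied to each $Y_i(t)$ separately.

For (9), condition on $\mathcal F_T(t)$. This fixes the set $T'$ of listeners in $T$. The other members of $T$ observe pure noise and contribute nothing. Write

$$Y_{T'}=Z+H_{\rm near}X+H_{\rm far}X,$$

where the two matrices contain the gains over distances at most $r$ and greater than $r$. Thus $Y_{T'}=K\xi$, with

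$$K=[\,I,\ \sqrt a\,I,\ \sqrt\sigma H_{\rm far}\,],\qquad\xi=(Z,\ H_{\rm near}X/\sqrt a,\ X/\sqrt\sigma).$$

Let $\Sigma=KK^*$. Since $K^*\Sigma^{-1}K$ is a projection, $Y_{T'}^*\Sigma^{-1}Y_{T'}\le\|\xi\|^2$. Entropy is at most the cross-entropy against $\mathcal{CN}(0,\Sigma)$, so slot $t$ contributes at most

$$\mathbb E\big[\ln\det\Sigma+\|H_{\rm near}X\|^2/a+\|X\|^2/\sigma\big].$$

By Hadamard's inequality, $\ln\det\Sigma\le|T'|\ln(1+a+\sigma\omega)$. By Minkowski's inequality, the near signal at any one sensor has total expected energy at most $\nu^2\max_jP_j$. Summing over $t$ proves (9). □

## IV. Functional Lifetime of Regular Planar Networks

### A. Upper Bound on Lifetime

*Theorem 2:* Let $2\le\alpha<4$, $f_R>0$ and $\rho\ge0$. For every choice of phases, $L^*(\rho)\le(1+o(1))\bar L(\rho)$.

**Proof.** Take a code for a feasible lifetime $L$. All $P_i$ and $N_i$ are $O(\theta)$. Since $\sum_{j\neq i}d_{ij}^{-\alpha}=O(\lambda)$, inequality (8) gives $\mathrm{Out}(i)=O(\theta\sqrt\lambda)$.

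In (9), choose $r=\sqrt k$, $a=e^\Lambda=k^{2-\alpha/2}$ and $\sigma=k\lambda$. By regularity,

$$\nu^2=O(r^{4-\alpha})=O(a),\qquad\omega=O(\lambda r^{2-\alpha})=O(\lambda a/k).$$

Hence $\ln(1+a+\sigma\omega)\le\Lambda+O(\ln\lambda)$, and $\sum_jP_j/\sigma=O(\theta G/\lambda)$. With $w_i=g_i/\lambda$, and using $1-e^{-w_i}\le w_i$, we obtain

$$\lambda J\le\Lambda\sum_ig_iN_i+O(\theta G\sqrt\lambda),\qquad A=\lambda\sum_ig_iP_i.$$

The energy constraints give $\sum_ig_iP_i+f_R\sum_ig_iN_i\le\theta G$. The product of these two terms is therefore at most $\theta^2G^2/4$. Putting $U=G\sqrt{\Lambda/(4f_R)}$, we conclude that

$$\sqrt{JA}\le(1+o(1))\theta U,\qquad J=O(\theta G)=o(\theta U).$$

These estimates are uniform in $\theta$ and in the code.

Let $Q=L\sum_ib_i$. Apply Fano's inequality and (3), and let $\theta\to\infty$. For $\rho=0$ this gives $Q\le(1+o(1))U$. For $\rho>0$, the middle expression in (3) increases with $\tau$, and $\tau\le\theta Q/\rho$. Thus

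$$Q\le o(U)+\frac{2Q}\rho\operatorname{arcsinh}\frac{(1+o(1))\rho U}{2Q}.$$

If $Q\le\phi(\rho)U$, there is nothing to prove. Otherwise the first term is $o(Q)$, so

$$\sinh\big((1-o(1))\rho/2\big)\le(1+o(1))\frac{\rho U}{2Q}.$$

This gives $Q\le(1+o(1))\phi(\rho)U$. □

### B. A Lower Bound for Arbitrary Phases

In describing schemes, we count nats, slots and energy per unit of $\theta$. Since $\theta\to\infty$ with $n$ fixed, every transmission uses a long block and has vanishing error probability.

Let $10\kappa\le\sqrt s\le R$. Choose a maximal set of points in the disk at mutual distances at least $\sqrt s$, and attach each sensor to the nearest of these centers. Call the resulting classes *$s$-clusters*. A cluster lies within $\sqrt s$ of its center and contains every sensor at distance less than $\sqrt s/2$ from it. It therefore has $\Theta(s)$ members.

Lemma 4 in the Appendix equips each cluster with a tree of short links. If every cluster holds $O(x)$ nats, the lemma lets all members of each cluster learn them, using energy $O(x)$ per sensor and $O(xn/k)$ slots in total.

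*Theorem 3:* Let $2\le\alpha<4$, $f_R\ge0$ and $\rho\ge0$. For every choice of phases, $L^*(\rho)=\Omega(n^{-\alpha/4})$.

**Proof.** Take $L=c/k$ and $s=\varepsilon k$, where $c$ and $\varepsilon$ are small constants. The implied constants below do not depend on them. The total data is $Q=\Theta(cn/k)$. Each cluster shares its $O(c\varepsilon)$ nats among its members, which takes energy $O(c\varepsilon)$ per sensor and $O(\varepsilon Q)$ slots.

The clusters then transmit in turn. All members send the same codeword, each canceling its own phase to the collector. The amplitude gain is $\Omega(s/k)=\Omega(\varepsilon)$. Power $O(\varepsilon^{-2})$ therefore supports $2\rho+1$ nats per slot.

Each sensor spends $O(c/\varepsilon)$, and the total time is $Q\,(O(\varepsilon)+1/(2\rho+1))$. Choose $\varepsilon$ to meet the throughput constraint, and then $c$ to meet the energy constraints. □

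### C. Attaining the Upper Bound

Two improvements are needed to reach $\bar L(\rho)$. A sensor should learn about $\Lambda$ nats each time it listens. Also, the sensors that transmit together should not all have to learn the whole message. The second improvement rests on the following known result, which is [10, Theorem 3] applied to real and imaginary parts.

*Lemma 2 ([10]):* An encoder is connected to each of $M$ transmitters by a noiseless link of $\mu$ nats per slot. Each transmitter has average power $p$, and the receiver observes the sum of their signals in $\mathcal{CN}(0,1)$ noise. For $0\le c<1$, every rate below

$$\min\Big\{M\mu+\ln\big[(1-c)^{M-1}(1+(M-1)c)\big],\ \ln\big[1+pM(1+(M-1)c)\big]\Big\}$$

is achievable.

Given $\Gamma>0$ and $M>\Gamma+1$, we use the values

$$c=\frac\Gamma{M-1},\qquad Mp=\frac\Gamma{1+\Gamma},\qquad M\mu=-(M-1)\ln(1-c). \tag{10}$$

Both terms in the minimum then equal $\ln(1+\Gamma)$, and $M\mu\to\Gamma$ as $M\to\infty$.

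*Theorem 4:* Let $2\le\alpha<4$, $f_R>0$ and $\rho\ge0$. On the phase-free channel, $L^*(\rho)=(1+o(1))\bar L(\rho)$.

**Proof.** By Theorem 2, only achievability remains. Fix $\rho'>\rho$, and small $\delta,\eta>0$ with $\rho'/(1+\delta)>\rho$. Put $\Gamma=e^{\rho'}-1$, and fix $M$ so that $M\mu\le(1+\delta)\Gamma$ in (10).

We use two partitions of the sensors. *Clusters* are $s$-clusters with $s=k/\lambda$, and *cells* are $(k\lambda)$-clusters. Each cell contains $\Theta(\lambda^2)$ whole clusters, which we call its *seeds*.

A cell $C$ is *active* if its center is at least $\eta R$ from the collector. Let $g_C=\min_{i\in C}g_i$ and $E_C=\sum_{i\in C}E_i$. Cells have diameter $o(R)$. Hence, in an active cell, $g_i=(1+o(1))g_C=\Theta(1/k)$, and

$$\sum_{C\text{ active}}g_CE_C\ge\big(1-O(\eta^{2-\alpha/2})-o(1)\big)G. \tag{11}$$

The implied constant in (11) does not depend on $\eta$. Elsewhere in this proof, constants may depend on the fixed parameters.

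Give each active cell the quota

$$Q_C=(1+\delta)^{-3}\phi(\rho')\sqrt{\frac\Lambda{4f_R}}\;g_CE_C=\Theta(\lambda^{3/2}), \tag{12}$$

divided equally among its seeds. Let $Q=\sum_CQ_C=\Theta(n\sqrt\lambda/k)$ and $L=Q/\sum_ib_i$. Assign the sensors' data to the seeds in any way that fills the quotas. With $x=\lambda^{-1/2}$, each cluster originates $O(x)$ nats and each seed is assigned $O(x)$ nats. The scheme has four stages.

*Stage 1: sharing.* The members of each cluster share their data by Lemma 4. This takes energy $O(x)=o(1)$ per sensor, and $O(xn/k)=o(Q)$ slots.

*Stage 2: from clusters to seeds.* Each pair consisting of a source cluster and a different seed takes a turn. In each slot, all members of the source send the same symbol, chosen from $\lfloor k^{1/4}\rfloor$ equally spaced points of $[-1,1]$. Each member of the seed clips the real part of its observation to $[-n,n]$ and rounds it to a multiple of $1/n$.

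After all turns, the seeds add up these samples along their trees, in parallel. Each partial sum takes $O(\lambda)$ nats to describe. Clipping has probability $o(1)$. Apart from that event, the root obtains

$$\zeta\cdot(\text{symbol})+(\text{Gaussian noise of variance }O(s))+(\text{an error of size at most }1),$$

where $\zeta=\Omega(s^2/k)$ is the sum of the gains between the two clusters. The received spacing is $\Omega(k^{3/4}/\lambda^2)$, which is much larger than $\sqrt s$. Each symbol is therefore misread with probability $o(1)$, independently across slots given the inputs. A Gilbert–Varshamov code of relative distance $1/2$ then carries $\Omega(\lambda)$ nats per slot. The root decodes, and distributes the data to its seed.

Each cluster takes part in $O(x/\lambda)$ long range slots, so each tree edge carries $O(x)$ nats. The stage takes energy $O(x)=o(1)$ per sensor, and $O(Q/\lambda)+O(xn/k)=o(Q)$ slots.

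*Stage 3: from seeds to groups.* For an active cell $C$, set

$$q=\Big\lceil\frac1{g_C}\sqrt{\frac\Lambda{(1+\Gamma)f_R}}\Big\rceil=\Theta(k\sqrt\lambda).$$

The numbers $MqE_i/E_C$, for $i\in C$, are $O(\lambda^{-1/2})$ and sum to the integer $Mq$. For large $n$, their vector is therefore a convex combination of indicators of $Mq$-element subsets of $C$. Split each subset in all possible ways into $M$ labeled *groups* of size $q$. Each seed divides its data among these choices of groups, in the corresponding proportions. Call each portion a *session*. For every $m$, sensor $i$ then belongs to group $m$ for a fraction $qE_i/E_C$ of the cell's data.

In a session, the seed acts as the encoder of Lemma 2, at rate $\rho'/(1+\delta)$. It sends the $m$th link message to group $m$, with all its members transmitting the same unit power codeword. Only group $m$ listens, and those of its members that lie in the seed need not do so. Since the gains are positive, every listener has SNR

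$$\Omega\big(s^2(k\lambda)^{-\alpha/2}\big)=\Omega(e^\Lambda\lambda^{-4}).$$

The link messages are thus delivered at $(1-o(1))\Lambda$ nats per slot. With sessions taking turns, the stage lasts $O(Q/\lambda)=o(Q)$ slots. Each seed member spends $O(x/\lambda)=o(1)$ on transmission. The listening energy is counted below.

*Stage 4: from groups to the collector.* Sessions again take turns. Group $m$ acts as transmitter $m$ of Lemma 2, with each member $i$ sending that transmitter's signal divided by $qg_i$. The collector sees exactly the channel of Lemma 2. This takes $(1+\delta)Q/\rho'$ slots, so the four stages together meet the throughput constraint for large $n$.

Earlier decoding errors do not affect the energy count. If they have probability at most $\epsilon_\theta\to0$, let a sensor suppress any codeword with more than $\epsilon_\theta^{-1/2}$ times its nominal energy. By Markov's inequality, this adds a vanishing probability of error.

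It remains to add up the energy. For each slot of Stage 4, the transmissions in that slot and the corresponding listening in Stage 3 cost the cell at most

$$\frac{Mp}{qg_C^2}+(1+o(1))\frac{Mq\mu f_R}\Lambda\le(1+\delta+o(1))\frac{2\Gamma}{\sqrt{1+\Gamma}}\,\frac1{g_C}\sqrt{\frac{f_R}\Lambda}.$$

Here $\Gamma/\sqrt{1+\Gamma}=2\sinh(\rho'/2)$, and the cell uses $(1+\delta)Q_C/\rho'$ such slots. By (12), the resulting bound on the cell's energy is $(1+o(1))E_C/(1+\delta)$. By the choice of groups, sensor $i$ pays at most a fraction $E_i/E_C$ of this bound. All its other expenses are $o(1)$, so its total is at most $E_i$ for large $n$.

Thus $L$ is feasible. By (11) and (12),

$$L\ge(1+\delta)^{-3}\big(1-O(\eta^{2-\alpha/2})-o(1)\big)\bar L(\rho').$$

Let $n\to\infty$, then $\delta,\eta\to0$, and finally $\rho'\downarrow\rho$. □

In this strategy, a typical sensor spends half its battery listening to a nearby seed, and half transmitting directly to the collector. Short hops, which are nearly optimal among routing strategies, use a vanishing share of the energy.

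## V. Scaling Implications

Theorems 2 and 3 leave a factor $\sqrt{\ln n}$ that may depend on the phases. Theorem 4 shows that the upper end of this range occurs. For $\alpha>2$, so does the lower end.

*Theorem 5:* Let $2<\alpha<4$, $f_R\ge0$ and $\rho\ge0$. Suppose the gains are constant in time, with $h_{ij}=h_{ji}$ and independent uniform phases for $i<j$. For every $\varepsilon>0$, there is a constant $c_\varepsilon$ such that $L^*(\rho)\le c_\varepsilon n^{-\alpha/4}$ with probability at least $1-\varepsilon$.

**Proof.** Put $v_i=\min\{d_i^{1-\alpha/2},\ (n/k)g_i\}\le1$. Then $\sum_iv_i=O(n^2/k^2)$, and

$$\sum_i\frac{g_i^2}{v_i}\le\sum_id_i^{-1-\alpha/2}+\frac kn\sum_ig_i=O(1).$$

For $r=1,2,4,\dots$ up to $2R$, tile the plane by squares of side $r$. For a square $S$, let $K_{r,S}$ have entries $\sqrt{v_i}\,h_{ij}$ for sensors $i\in S$ and $j$ with $r\le d_{ij}<2r$, and zeros elsewhere. It has $O(r^2)$ nonzero rows and columns.

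An $m\times m$ matrix with independent centered entries of modulus at most $b$ has expected squared operator norm $O(mb^2)$ [17, Theorem 4.4.5]. Applying this separately to the entries with $i<j$ and with $i>j$,

$$\mathbb E\|K_{r,S}\|^2=O\big(r^{2-\alpha}\max_{i\in S}v_i\big).$$

Use $v_i\le1$ on the $O(1)$ squares within distance $r$ of the collector, and $v_i\le(n/k)g_i$ on the others. This gives $\sum_Sr^2\max_{i\in S}v_i=O(r^2+n^2/k^2)$. Hence the random variable

$$\Xi=\sum_r\Big(r^2\sum_S\|K_{r,S}\|^2\Big)^{1/2}$$

satisfies

$$\mathbb E\,\Xi=O\Big(\sum_r\big(r^{2-\alpha/2}+r^{1-\alpha/2}n/k\big)\Big)=O(n/k).$$

Now fix the phases and any code. The sensors indexing the nonzero columns of $K_{r,S}$ have total energy $O(\theta r^2)$. By Minkowski's inequality,

$$\sum_iv_i\sum_t\mathbb E|(HX(t))_i|^2=O(\theta\,\Xi^2).$$

Take $w_i=uv_i$ in Theorem 1. By (7), $J=O(u\theta(\Xi^2+n^2/k^2))$, while $A=O(\theta/u)$. Letting $u\to0$ in (3) and using Fano's inequality, we get $L^*(\rho)=O(\Xi/n+1/k)$. Markov's inequality completes the proof. □

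The next result shows the roles of the assumptions $f_R>0$ and $\alpha<4$.

*Theorem 6:*

(a) If $2<\alpha<4$, $f_R=0$ and the channel is phase-free, then $L^*(0)=\Theta(n^{1-\alpha/2})$.

(b) For any phases and any $f_R\ge0$, $L^*(0)=\Theta(1/n)$ if $\alpha>4$. If $\alpha=4$, then $L^*(0)$ is $\Omega(1/n)$ and $O(\ln^2n/n)$.

**Proof.** By Minkowski's inequality,

$$I(W;Y_0\mid\Omega)\le\sum_t\mathbb E\Big|\sum_ih_{0i}(t)X_i(t)\Big|^2\le\theta\kappa\Big(\sum_ig_i\Big)^2.$$

This gives all the upper bounds. Routing along a spanning tree with edges of bounded length, one link at a time, gives the lower bounds in (b).

For (a), treat the sources one at a time. A source first sends its data to all nodes within $2\kappa$. Then, for $r=2\kappa,4\kappa,\dots$, the sensors within $r$ of the source send a common low power codeword to all nodes within $2r$. This continues until the collector is reached.

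At scale $r$ the amplitude gain is $\Omega(r^{2-\alpha/2})$, so each transmitter pays $O(r^{\alpha-4})$ per nat. Each sensor transmits at this scale for $O(r^2)$ sources. Its total energy is thus $O(L\sum_rr^{\alpha-2})=O(LR^{\alpha-2})$, which allows $L=\Omega(n^{1-\alpha/2})$. □

Two conclusions can be drawn. First, the near optimality of nearest neighbor routing found in [1] extends to all strategies, up to logarithmic factors, when $\alpha\ge4$. For $2\le\alpha<4$ it fails by a power of $n$. Comparing (1) with (2) shows why: cooperation weights each battery by its amplitude gain to the collector, whereas routing weights it by its power gain.

Second, moderate throughput is cheap. In the setting of Theorem 4, one bit per slot retains about 98% of the asymptotic lifetime, and four bits per slot retain about 74%.

## VI. Conclusions and Future Work

For regular planar networks with $2\le\alpha<4$ and a positive listening cost, we have found the exponent of the functional lifetime over all strategies, whatever the phases. For the phase-free channel we have also found the leading constant and its dependence on throughput.

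The leading constant remains open for other phase patterns, including line-of-sight propagation, as does the exact order at $\alpha=4$. Our error terms decay only as powers of $1/\ln n$, so (2) should not be read as an accurate estimate for small networks.

The model does not charge for synchronization or for learning the channel. Such charges would leave the upper bounds valid, but could reduce what is achievable. Finally, the codes use long blocks, and the part of the question in [1] that concerns delay is not addressed.

## Appendix

The first lemma uses the single-crossing idea of [16].

*Lemma 3:* Suppose $m:[0,1]\to[0,\infty)$ satisfies $m(\gamma+\delta)\le m(\gamma)/(1+\delta m(\gamma))$ whenever $0\le\gamma\le\gamma+\delta\le1$. If $b=\int_0^1m$, then

$$\int_0^1m^2\ge4\sinh^2(b/2).$$

**Proof.** Put $\Gamma=e^b-1$ and $\tilde m(\gamma)=\Gamma/(1+\gamma\Gamma)$. Then $\int_0^1\tilde m=b$, and $\tilde m$ satisfies the hypothesis with equality. Since $x/(1+\delta x)$ increases with $x$, once $m\le\tilde m$ holds, it holds for all larger $\gamma$. So there is a point $\gamma_0\in[0,1]$ with $m\ge\tilde m$ to its left and $m\le\tilde m$ to its right. As $\tilde m$ is nonincreasing,

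$$\int_0^1(m^2-\tilde m^2)\ge2\int_0^1\tilde m\,(m-\tilde m)=2\int_0^1\big(\tilde m-\tilde m(\gamma_0)\big)(m-\tilde m)\ge0.$$

Finally, $\int_0^1\tilde m^2=\Gamma^2/(1+\Gamma)=4\sinh^2(b/2)$. □

*Lemma 4:* Let $2\le\alpha<4$, and let the phases be arbitrary. The members of each $s$-cluster can be joined by a rooted tree, possibly through other sensors, with the following property. Suppose that streams are forwarded, or added symbol by symbol, along all the trees, with $O(x)$ nats crossing each edge. This can be done with energy $O(x)$ per sensor, in $O(xn/k)$ slots. The constants do not depend on $s$.

**Proof.** Take as root a sensor within $\kappa$ of the cluster's center. On the segment from each member to the center, mark points at spacing at most $\kappa$, and replace each by a sensor within $\kappa$ of it. This gives a walk to the root with steps of length at most $3\kappa$. Take a spanning tree of the union of these walks. It lies within $2\sqrt s$ of the center, so each sensor is on $O(1)$ trees and has $O(1)$ links.

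Let $\Delta^2=c_0n/k$, with $c_0$ a large constant. Greedily color the directed links with $O(\Delta^2)$ colors, so that links of the same color have transmitters at least $\Delta$ apart. Activate one color at a time. The interferers of a given receiver are $\Delta$-separated, and lie at distances between $\Delta/2$ and $2R$ from it. Their amplitude gains therefore sum to

$$O(R^{2-\alpha/2}/\Delta^2)=O(1/c_0).$$

For large $c_0$ this is less than half of $(3\kappa)^{-\alpha/2}$, which is a lower bound on the desired gain.

Antipodal signaling with a large constant amplitude now gives each link a bit error probability of at most $1/10$, whatever the interferers send. Given the inputs, errors are independent across slots. By the Gilbert–Varshamov bound, there are binary codes of fixed positive rate that correct a fraction $1/5$ of errors. Each link thus needs $O(x)$ slots and $O(x)$ energy at both ends, and all colors together need $O(x\Delta^2)$ slots.

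To respect the order of forwarding, divide each stream into $2n$ blocks and pipeline them. Every path in a tree has fewer than $n$ edges, so this changes the total time by at most a constant factor. □
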